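\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=28mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\K}{\mathcal{K}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\CP}{\mathcal{CP}}
\newcommand{\COP}{\mathcal{COP}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\lp}{\ell_{\rm poly}}
\newcommand{\dpo}{\delta_{\rm poly}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\spn}{span}

\title{On the defect of the longest chain of faces of\\ completely positive and copositive cones\\ over symmetric cones}
\author{Claude}
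\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Let $\K$ be a symmetric cone of dimension $n$, and let $a$ be the dimension of the automorphism group of its Euclidean Jordan algebra.
A chain of faces of the completely positive or the copositive cone over $\K$ has length at most $\frac{n(n+1)}{2}+1$, and Nishijima showed that this length is reached over the nonnegative orthant, where $a=0$.
We prove that, for every $\K$, the completely positive cone misses this bound by at least $a$ and at most an absolute constant times $a$.
We prove the same for the copositive cone over every irreducible $\K$, together with corresponding estimates for the distance to polyhedrality.
In particular, over the real, complex, and quaternionic positive semidefinite cones, all these lengths are $\frac{n(n+1)}{2}-\Theta(n)$.
\end{abstract}

\section{Introduction}
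Let $\K$ be a closed convex cone in an $n$-dimensional Euclidean space.
The copositive cone $\COP(\K)$ consists of the quadratic forms that are nonnegative on $\K$.
Its dual, the completely positive cone $\CP(\K)$, is generated by the tensors $x\otimes x$ with $x\in\K$.
These cones give convex reformulations of nonconvex quadratic problems, in which $\K$ is typically a symmetric cone: an orthant, a second-order cone, a positive semidefinite cone, or a product of these.
See \cite{N2026,NL2026} for recent work on their faces.

We study the length $\ell_{\C}$ of the longest chain of faces and the distance $\lp(\C)$ to polyhedrality for $\C=\CP(\K)$ and $\C=\COP(\K)$.
The former bounds the Carath\'eodory number~\cite{IL2017} and limits which sets have lifts over $\C$~\cite{Saunderson2020}.
The latter bounds the number of facial reduction steps~\cite{LMT2018}.
With $T_n:=\frac{n(n+1)}{2}$ and $n\ge2$, a dimension count shows that the two \emph{defects}
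\[
\delta(\C):=T_n+1-\ell_{\C},\qquad \dpo(\C):=T_n-2-\lp(\C)
\]
are nonnegative.
Nishijima~\cite{N2023} proved that they vanish for $\K=\R^n_+$.
Nishijima and Louren\c{c}o~\cite{NL2026} computed the lengths for a second-order cone, where they grow only linearly in $n$, and posed the problem of extending the results for the orthant to general symmetric cones.

Our main results determine the defects up to an absolute factor.
Let $a$ be the dimension of the automorphism group of the Euclidean Jordan algebra of $\K$.
There is an absolute constant $C$ such that
\begin{equation}\label{eq:main}
a\le\delta(\C)\le Ca,\qquad a-1\le\dpo(\C)\le Ca
\end{equation}
holds for $\C=\CP(\K)$ over \emph{every} symmetric cone (Theorem~\ref{thm:CP}), and for $\C=\COP(\K)$ over every \emph{irreducible} symmetric cone (Theorem~\ref{thm:COP}).
The lower bounds hold for both cones over every symmetric cone (Corollary~\ref{cor:lower}).

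The result of \cite{N2023} for the two cones is the case $a=0$, and it follows that no other symmetric cone admits a chain of length $T_n+1$.
For the positive semidefinite cone of order $r$, where $T_n$ is about $r^4/8$, all four defects are $\Theta(r^2)$.
For a product of second-order cones of dimensions $n_1,\dots,n_s\ge3$ and an orthant, $\delta(\CP(\K))$ is of order $n_1^2+\dots+n_s^2$, however large the orthant is.
We do not treat the sandwiched cones of \cite{N2023}, and our constant $C$ is very large.

The lower bound comes from an induction on slice representations.
Reductions of this kind are used for faces of invariant convex sets in \cite{BGH2016,Shi2026}.
For the upper bounds, a small block of coordinates encodes parameters that select a sparse point in the remaining coordinates.
The sparse points of Section~\ref{sec:CP} are modeled on the matrices $(e_i+e_j)(e_i+e_j)^\top$ used in \cite{N2023}.
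Obtaining large polyhedral faces from finite zero sets is familiar from the moment problem~\cite{DK2021}.
We also use two classical devices: recovering a sparse vector from its moments, as in Prony's method, and lowering degrees by adding variables.
The main additional ingredient is a redundant encoding of the parameters (Lemma~\ref{lem:encoding}), which retains the entries linking the small block to the rest of a matrix.

Section~\ref{sec:prelim} fixes the notation and proves the lower bound and two tools.
Sections~\ref{sec:CP} and~\ref{sec:COP} construct the chains, and Section~\ref{sec:conclusion} states what remains open.

\section{Preliminaries}\label{sec:prelim}
The constant in $O(\cdot)$ is always absolute.
The constant in $O_*(\cdot)$ may depend on all fixed data, including $\K$, but not on the point at which the estimate is made.
We write $\mathcal{H}^r(\FF)$ for the Hermitian matrices of order $r$ over $\FF$, $\mathcal{S}^2_+$ for the real positive semidefinite matrices of order two, and $e_i$ for the standard unit vectors.

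We use the following facts from \cite[Chapters~III--V]{FK1994}.
A symmetric cone $\K$ is the self-dual cone of squares of a Euclidean Jordan algebra $E$.
The algebra is a direct sum of simple algebras, which we call its \emph{factors}.
They are listed below with their Peirce constants.
\begin{center}
\begin{tabular}{lcccc}
factor & rank & Peirce constant & dimension & $\dim\operatorname{Aut}$\\\hline
$\R$ & $1$ & $0$ & $1$ & $0$\\
spin factor & $2$ & $d\ge1$ & $d+2$ & $d(d+1)/2$\\
$\mathcal{H}^r(\R)$ & $r\ge3$ & $1$ & $r(r+1)/2$ & $r(r-1)/2$\\
$\mathcal{H}^r(\mathbb{C})$ & $r\ge3$ & $2$ & $r^2$ & $r^2-1$\\
$\mathcal{H}^r(\mathbb{H})$ & $r\ge3$ & $4$ & $r(2r-1)$ & $r(2r+1)$\\
$\mathcal{H}^3(\mathbb{O})$ & $3$ & $8$ & $27$ & $52$
\end{tabular}
\end{center}
Spin factors correspond to second-order cones.
Put $n:=\dim E$ and $a:=\dim\operatorname{Aut}(E)$.
If the factors have dimensions $n_\mu$ and Peirce constants $d_\mu$, the table gives
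\begin{equation}\label{eq:a}
\sum_\mu d_\mu n_\mu\le5a.
\end{equation}
A Jordan frame $(c_j)$ gives the Peirce decomposition $y=\sum_jy_jc_j+\sum_{i<j}y_{ij}$ with $y_{ij}\in E_{ij}$.
Here $\dim E_{ij}$ is the Peirce constant if $c_i$ and $c_j$ lie in the same factor, and is zero otherwise.
For $y\in\K$ we have $y_j\ge0$, and $y_{ij}=0$ whenever $y_iy_j=0$.
Moreover, $c_i+c_j+v\in\K$ for all small $v\in E_{ij}$.
The cone of a factor of rank at least two has a linear section isomorphic to $\mathcal{S}^2_+$.

Faces are nonempty, and the length of a chain is the number of its faces.
The number $\lp(\C)$ is the largest length of a chain of nonpolyhedral faces.
Below such a chain in a pointed cone we can add an extreme ray and $\{0\}$, so
\begin{equation}\label{eq:two}
\delta(\C)\le\dpo(\C)+1.
\end{equation}

\begin{lemma}[Nishijima~\cite{N2023}]\label{lem:orthant}
If $\C$ is $\CP(\R^n_+)$ or $\COP(\R^n_+)$, then $\ell_{\C}=T_n+1$.
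If $n\ge2$, then also $\lp(\C)=T_n-2$.
\end{lemma}

The next lemma shows that continuous symmetries shorten chains of faces.

\begin{lemma}\label{lem:group}
Let a compact Lie group $U$ with Lie algebra $\mathfrak u$ act orthogonally on a Euclidean space $V$, and put $\operatorname{coh}(U,V):=\dim V-\max_{v\in V}\dim\mathfrak uv$.
Every $U$-invariant closed convex cone $\C$ that spans $V$ satisfies $\ell_{\C}\le\operatorname{coh}(U,V)+1$.
\end{lemma}

\begin{proof}
We use induction on $\dim V$; the claim is clear if $\C$ has no proper face.
Let $\F$ be a proper face, $W:=\spn\F$, and $H\subseteq U$ the stabilizer of $\F$, with Lie algebra $\mathfrak h$.
It suffices to prove $\operatorname{coh}(H,W)\le\operatorname{coh}(U,V)-1$.
By averaging, we find a point $p$ in the relative interior of $\F$ that is fixed by $H$.

Suppose that $A\in\mathfrak u$ and $Ap\in W$.
Then $cp-Ap\in\C$ for some $c>0$, and so
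\[
p-e^{-cs}e^{sA}p=\int_0^se^{-c\sigma}e^{\sigma A}(cp-Ap)\,d\sigma\in\C\qquad(s\ge0).
\]
Hence $e^{sA}p\in\F$, and the face $e^{sA}\F$ generated by this point is contained in $\F$.
The two faces have the same dimension and are therefore equal, so $A\in\mathfrak h$ and $Ap=0$.
This proves $\mathfrak up\cap W=\{0\}$ and $\dim\mathfrak up=\dim\mathfrak u-\dim\mathfrak h$.

A hyperplane supporting $\C$ at $p$ contains $W$ and $\mathfrak up$.
Thus the $H$-invariant space $W':=(\mathfrak up+W)^\perp$ is nonzero.
The map $U\times(W\oplus W')\to V$, $(g,v)\mapsto gv$, is a submersion at $(1,p)$, and the points with orbits of maximal dimension form a dense invariant set.
Therefore some $v=w+w'\in W\oplus W'$ is such a point.
Since $\mathfrak hw'$ is orthogonal to $w'$,
\[
\dim\mathfrak uv\le\dim\mathfrak up+\dim\mathfrak hw+\dim\mathfrak hw'
\le\dim\mathfrak up+\dim W-\operatorname{coh}(H,W)+\dim W'-1,
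\]
which is the required inequality.
\end{proof}

\begin{corollary}\label{cor:lower}
For every symmetric cone $\K$ and $\C\in\{\CP(\K),\COP(\K)\}$, we have $\delta(\C)\ge a$ and $\dpo(\C)\ge a-1$.
\end{corollary}

\begin{proof}
The compact group $\operatorname{Aut}(E)$ preserves the trace inner product.
It acts by conjugation on the self-adjoint operators on $E$ and preserves $\C$.
A self-adjoint operator with distinct eigenvalues commutes with no nonzero skew-adjoint operator, so its orbit has dimension $a$.
Apply Lemma~\ref{lem:group} and \eqref{eq:two}.
\end{proof}

Our long chains will be obtained from the following observation.

\begin{lemma}\label{lem:flag}
Let $\Q$ be a space of quadratic forms, and let $P$ be a finite set on which some member of $\Q$ is positive.
Let $N$ be the dimension of the restriction of $\Q$ to $P$.
Then there are $h_1,\dots,h_N\in\Q$, nonnegative on $P$, and $p_1,\dots,p_N\in P$ such that $h_i(p_i)>0$ and $h_i(p_l)=0$ for $l>i$.
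\end{lemma}

\begin{proof}
The evaluations at the points of $P$ generate a pointed polyhedral cone of dimension $N$ in $\Q^*$.
Take a chain $\F_0\supsetneq\dots\supsetneq\F_N=\{0\}$ of its faces.
Let $h_i$ expose $\F_i$, and choose $p_i$ with evaluation in $\F_{i-1}\setminus\F_i$.
\end{proof}

The next lemma encodes a parameter $w\in\R^p$ by a vector $u$ in such a way that polynomials in $w$ become quadratic in $u$.
The Veronese map would do this, but we also need the encodings of each single $w$ to span the whole space.

\begin{lemma}\label{lem:encoding}
Given $p\ge1$ and $D\ge2$, there are an integer $k\ge3$, finitely many polynomial maps $u^\iota\colon\R^p\to\{u\in\R^k\mid u_1=1\}$, a finite tuple $\varphi=(\varphi_j)$ of quadratic forms on $\R^k$, and, for every polynomial $f(w)$ of degree at most $D$, a quadratic form $L_f$ and a quartic form $\tilde L_f$ on $\R^k$, with the following properties.
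Here $\zeta:=(L_{w_1},\dots,L_{w_p})$.
\begin{enumerate}[(i)]
\item For every $w$, the vectors $u^\iota(w)$ span $\R^k$.
\item The solutions of $u_1=1$, $\varphi(u)=0$ are exactly the points $u^\iota(w)$, and $L_f(u^\iota(w))=f(w)$.
\item On every bounded subset of $\{u_1=1\}$,
\[
\min_\iota\|u-u^\iota(\zeta(u))\|=O_*(\|\varphi(u)\|),\qquad
\tilde L_f(u)=f(\zeta(u))+O_*(\|\varphi(u)\|^2).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Gamma:=\{0,\dots,D\}^p$.
Take coordinates $v_{\sigma,\alpha}$, for $\sigma\in\{1,2\}$ and multi-indices $|\alpha|\le D$, and $\chi_s$, for $s=(s_1,s_2)\in\Gamma^2$.
We identify the hyperplane $v_{1,0}+v_{2,0}=\sum_s\chi_s$ with $\R^k$ so that $u_1$ is the common value of the two sides.
For $\iota=(\sigma,s)$, let $u^\iota(w)$ have $v_{\sigma,\alpha}=(w+s_\sigma)^\alpha$, $\chi_s=1$, and all other coordinates zero.
Let $\varphi$ consist of
\[
\chi_s\chi_{s'}\ (s\ne s'),\qquad v_{1,\alpha}v_{2,\alpha'},\qquad
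u_1v_{\sigma,\alpha+e_i}-v_{\sigma,e_i}v_{\sigma,\alpha}\ (1\le|\alpha|<D).
\]
Expand $f(w)=\sum_\alpha f^\iota_\alpha(w+s_\sigma)^\alpha$ and put $L^\iota_f:=\chi_s\sum_\alpha f^\iota_\alpha v_{\sigma,\alpha}$.
This form equals $f(w)$ at $u^\iota(w)$ and vanishes at $u^{\iota'}(w)$ for $\iota'\ne\iota$.
With $L_f:=\sum_\iota L^\iota_f$, statement (ii) is immediate.

At $u^\iota(w)$, a linear form takes a value $g_\sigma(w+s_\sigma)+g(s)$, where $g_1,g_2$ are polynomials of degree at most $D$.
Suppose that these values vanish for a fixed $w$ and all $\iota$.
Then $g_1(w+s_1)=-g(s)=g_2(w+s_2)$ for all $s_1,s_2\in\Gamma$.
Hence $g_1$, $g_2$, and $-g$ are the same constant, and the form vanishes on the hyperplane.
This proves (i).

For (iii), fix $\iota=(\sigma,s)$.
On $\{u_1=1\}$ we use the coordinates $(w,\psi)$, where $w:=(v_{\sigma,e_i})_i-s_\sigma$ and $\psi$ consists of
\[
\chi_{s'}\ (s'\ne s),\qquad v_{3-\sigma,\alpha},\qquad
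\psi_\alpha:=v_{\sigma,\alpha}-(w+s_\sigma)^\alpha\ (|\alpha|\ge2).
\]
The image of $u^\iota$ is $\{\psi=0\}$.
The coordinates of the first two kinds equal $\chi_s\chi_{s'}$ and $v_{\sigma,0}v_{3-\sigma,\alpha}$ up to $O_*(\|\psi\|^2)$.
The forms of the third kind in $\varphi$ with this $\sigma$ equal $\psi_{\alpha+e_i}-(w+s_\sigma)_i\psi_\alpha$, where $\psi_\alpha:=0$ for $|\alpha|=1$.
By induction, each $\psi_\alpha$ is a combination of the $\varphi_j$ whose coefficients are polynomials in $w$ of degree at most $D$.
In particular, $\|\psi\|=O_*(\|\varphi\|)$ when $w$ is bounded and $\psi$ is small.

The function $L_f-f\circ\zeta$ vanishes at $\psi=0$.
Its derivative there with respect to $\psi_\alpha$ is constant, because $L_f$ is bilinear in $(\chi,v)$ and $\zeta$ does not involve $\psi_\alpha$.
Its derivatives with respect to the other coordinates of $\psi$ have degree at most $D$ in $w$, because those of $\zeta$ have degree at most one.
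Consequently,
\[
L_f-f\circ\zeta=\sum_j\lambda^\iota_j(w)\varphi_j+O_*(\|\psi\|^2),\qquad\deg\lambda^\iota_j\le D.
\]
Put $\tilde L_f:=u_1^2L_f-\sum_{\iota,j}L^\iota_{\lambda^\iota_j}\varphi_j$.
Both estimates in (iii) then hold near the image of each $u^\iota$.
On the rest of a bounded set, $\|\varphi\|$ is bounded away from zero by (ii), and they hold trivially.
\end{proof}

We place this encoding in the corner of a matrix.
Let $\FF\in\{\R,\mathbb C,\mathbb H\}$ and $r\ge k+1$.
For $X\in\mathcal H^r(\FF)$, write
\[
X=\begin{pmatrix}G&Y^*\\Y&y\end{pmatrix},\qquad t:=G_{11},\qquad x:=Ye_1,\qquad
g_0(X):=t\tr G-\sum_{i=1}^{k+1}(\re G_{i1})^2,
\]
where $G$ has order $k+1$.
Functions on $\R^k$ are applied to $u\in\R^{k+1}$ by ignoring $u_{k+1}$.
Replacing $u_iu_j$ by $\re G_{ij}$ turns $L_f$ and $\varphi_j$ into linear functions of $G$, and $\tilde L_f$ into a quadratic form in $G$ (we fix one such form).
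They are denoted by $L_f(G)$, $\varphi_j(G)$, and $\tilde L_f(G)$.

If $X\succeq0$, then $\re G\succeq0$, and hence $g_0(X)\ge0$.
Suppose in addition that $t=1$, and let $u$ be the first column of $\re G$.
Then
\begin{equation}\label{eq:corner}
y\succeq xx^*,\qquad\|\re G-uu^\top\|\le g_0(X),\qquad\|Y-xu^\top\|^2\le g_0(X)\tr y.
\end{equation}
Indeed, $\re G-uu^\top$ is positive semidefinite with trace $g_0(X)$, and the last estimate is the Cauchy--Schwarz inequality for $X$ applied to the vectors $e_i-u_ie_1$.
If $g_0(X)=0$, these vectors lie in the kernel of $X$, so $X$ equals
\[
X(u,x,y):=\begin{pmatrix}uu^\top&ux^*\\xu^\top&y\end{pmatrix}.
\]
Conversely, this matrix is positive semidefinite whenever $y\succeq xx^*$.

\section{The completely positive side}\label{sec:CP}
Call $Z\subseteq\K$ \emph{admissible} if there are sets $\K=Z_0\supseteq\dots\supseteq Z_N=Z$ such that each $Z_j$ is the zero set in $Z_{j-1}$ of a quadratic form $q_j$ that is nonnegative on $Z_{j-1}$.
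We describe such a step as \emph{imposing} $q_j=0$.
A homogeneous linear equation can always be imposed by squaring it.
If $Z$ is admissible, the convex cone $\CP(Z)$ generated by the tensors $x\otimes x$ with $x\in Z$ is a face of $\CP(\K)$; compare \cite[Proposition~5.4]{NL2026}.
We call $Z$ \emph{finite} if it consists of finitely many rays.
Each nonzero $x\otimes x$ generates an extreme ray, so $\CP(Z)$ is polyhedral exactly when $Z$ is finite.

\begin{proposition}\label{prop:CP}
Suppose that $E$ has no factor of rank one.
Then $\dpo(\CP(\K))\le O(a)$, and there is a finite admissible set $Z$ with
\[
\dim\CP(Z)\ge T_n-O(a),\qquad\dim\spn Z\ge n-O(a/n).
\]
\end{proposition}

\begin{proof}
Put $\Delta:=100a/n$, which is at least $20$ by \eqref{eq:a}.
We may assume that $n/\Delta$ exceeds a large absolute constant, for otherwise $T_n=O(a)$ and $Z=\{0\}$ will do.
Call a factor \emph{heavy} if its Peirce constant exceeds $\Delta$, and \emph{light} otherwise.
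Heavy factors are spin factors.
By \eqref{eq:a}, their sum $E_H$ has dimension at most $n/20$, and the squares of their dimensions add up to $O(a)$.
We reserve the $300$ largest light spin factors for Step~2, or all of them if there are fewer.

\medskip\noindent\emph{Step 1: scalar parameters.}
We construct an admissible set with linear functions $t\ge0$ and $L_f$, for the polynomials $f$ on $\R^{45}$ of degree at most $18$, that depend on $O(\Delta)$ auxiliary coordinates.
If $t=0$, these coordinates will vanish.
If $t=1$, they will be determined up to finitely many choices by a parameter $z\in\R^{45}$, with $L_f=f(z)$.
Every $z\in[0,n]^{45}$ will occur.
Let $k$ be given by Lemma~\ref{lem:encoding} for $p=45$ and $D=18$.

Suppose first that some factor has rank at least $k+1$.
It is a light matrix algebra, and in it we impose $g_0=0$, $\varphi(G)=0$, and $\tr G=Rt$ for a large $R$.
The remaining matrices with $t=1$ are the $X(u,x,y)$ with $y\succeq xx^*$ and
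\begin{equation}\label{eq:u}
u=\Bigl(u^\iota(z),\ \pm\sqrt{R-\|u^\iota(z)\|^2}\Bigr).
\end{equation}
For each $z\in[0,n]^{45}$, these vectors span $\R^{k+1}$.

Otherwise every light factor has dimension $O(\Delta)$, so any prescribed constant number of unreserved light factors is available.
We restrict each of these to a section $\mathcal S^2_+$, with elements $\left(\begin{smallmatrix}t&v_i\\v_i&v_i'\end{smallmatrix}\right)$ having a common entry $t$, and impose $tv_i'-v_i^2=0$.
The first $45$ entries $v_i$ form $z$.
Each later $v_i$, except the last, is set equal to a linear combination of earlier entries.
Since $4vw=(v+w)^2-(v-w)^2$, a constant number of factors suffices to make all monomials of degree at most $18$ linear functions.
Finally we impose $\sum_iv_i'=Rt$ for a large $R$.
In this case $u$, $x$, and $Y$ are absent from what follows.

Let $E'$ be the sum of the light factors that are neither used nor reserved and, in the first case, the lower right block of the factor used above.
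From now on $y$ denotes the whole component in $E'$.
Choose a Jordan frame $c_1,\dots,c_m$ of $E'$ that is diagonal on this block.
For $1\le i<j\le m$, choose a basis $(e_{ij\nu})_\nu$ of $E_{ij}$ with $c_i+c_j+e_{ij\nu}\in\K$.
If $c_j$ belongs to the block, let $y_{0j}\in\FF$ be the corresponding entry of $x$, and let $e_{0j\nu}$ be the vector $x$ whose only nonzero entry is the $\nu$th standard unit of $\FF$ in that position.
For other $j$, put $y_{0j}:=0$.
Let $d$ be the maximum of $8$ and the Peirce constants of $E'$.
Using these bases and padding with zeros, we regard every $y_{ij}$ as a vector in $\R^d$.

\medskip\noindent\emph{Step 2: unit vectors.}
Name the entries of $z$ as $\omega_0$ and $(i_l,j_l,\omega_l,\xi_l^\circ)\in\R^3\times\R^8$ for $l=1,\dots,4$.
By equations $L_f=0$ we require that $\omega_0,\dots,\omega_4\in\{0,1\}$ and that each $\xi_l^\circ$ is a standard unit vector.
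We need arbitrary standard unit vectors $\xi_1,\dots,\xi_4\in\R^d$ such that
\begin{equation}\label{eq:vec}
\omega_l\,i_l^\alpha j_l^\beta\,\xi_l\qquad(0\le\alpha\le8,\ 1\le\beta\le8)
\end{equation}
are the values at $t=1$ of linear maps that vanish at $t=0$.
If $d=8$, we take $\xi_l=\xi_l^\circ$.

If $d>8$, then $300$ factors were reserved, and each has a section $\{(\lambda,v)\in\R\times\R^d\mid\|v\|\le\lambda\}$.
The form $\lambda\lambda'-v^\top v'$ is nonnegative on pairs of such elements.
If both are nonzero, it vanishes exactly when they are proportional boundary points.
For each $l$, restrict two of the factors to boundary points $(t,\xi_l)$ and $(\lambda,\operatorname{diag}(1,\dots,d)\xi_l)$.
Make these points proportional, and let the entries of $\xi_l$ sum to $t$.
At $t=1$, this says that $\xi_l$ is a standard unit vector.
For each $f=\omega_li_l^\alpha j_l^\beta$, restrict another factor to the points $(L_f,v)$ proportional to $(t,\xi_l)$.
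Then $v=f(z)\xi_l$ at $t=1$, and no $z$ with nonnegative entries is excluded.
This uses $4\cdot74$ factors.
In both cases, all unused reserved coordinates are set to zero.

\medskip\noindent\emph{Step 3: sparse points.}
We impose the following equations, in which polynomials in $z$ and the vectors \eqref{eq:vec} stand for the linear functions representing them:
\begin{align}
\sum_{j=1}^my_j\prod_{l=1}^4(i_l-j)^2(j_l-j)^2&=0,\label{eq:s1}\\
\sum_{j=1}^mj^\beta y_j&=\omega_0\sum_{l=1}^4(i_l^\beta+j_l^\beta)&&(1\le\beta\le8),\label{eq:s2}\\
\sum_{0\le i<j\le m}i^\alpha j^\beta y_{ij}&=\sum_{l=1}^4\omega_li_l^\alpha j_l^\beta\xi_l&&(0\le\alpha\le8,\ 1\le\beta\le8).\label{eq:s3}
\end{align}
The left side of \eqref{eq:s1} is a quadratic form that is nonnegative on the current set, and the other equations are linear.
If $t=0$, or if $t=1$ and $\omega_0=0$, then \eqref{eq:s2} gives $y=0$, and hence $Y=0$.

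Let $t=\omega_0=1$ and $A:=\{0,i_1,j_1,\dots,i_4,j_4\}$.
By \eqref{eq:s1}, the entries $y_j$ and $y_{ij}$ vanish unless their indices lie in $A$.
Thus both sides of \eqref{eq:s2} are moments of arrays on $A\setminus\{0\}$, and both sides of \eqref{eq:s3} are moments of arrays on $A\times(A\setminus\{0\})$.
As $|A|\le9$, the arrays agree by the Vandermonde determinant.
It follows that $A\subseteq\{0,\dots,m\}$, that $y_j$ counts the occurrences of $j$ among $i_1,j_1,\dots,i_4,j_4$, and that $y_{ij}$ is the sum of the $\omega_l\xi_l$ with $(i_l,j_l)=(i,j)$.
In particular, the light components take finitely many values when $t=\omega_0=1$, and the entries of every $y_{ij}$ are nonnegative integers.

Let $\B$ be the basis of $E'$ consisting of the $c_j$ and the $c_i+c_j+e_{ij\nu}$.
For $b_1,\dots,b_4\in\B\cup\{0\}$, the pairs
\begin{equation}\label{eq:occur}
(x,y)=(0,\ b_1+b_2+b_3+b_4),\qquad(x,y)=(e_{0j\nu},\ c_j+b_1+b_2)
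\end{equation}
all occur with $t=\omega_0=1$.
Each occurs together with all vectors \eqref{eq:u} belonging to some $z\in[0,n]^{45}$.

\medskip\noindent\emph{Step 4: the heavy factors.}
We have $m\le2n/3$ and $\dim E'\ge19n/20-O(\Delta+\sqrt n)$.
Thus $\B$ has at least $n/10\ge2\dim E_H$ elements of the form $c_i+c_j+e_{ij\nu}$.
In each heavy factor, choose a basis contained in $\K$.
To each of its elements $p$, assign two such elements $b_p,b_p'\in\B$, without repetition.
The coordinates $s_p,s_p'$ of $y$ along $b_p,b_p'$ are nonnegative integer multiples of $t$.
We may therefore impose
\[
s_p(s_p-t)=0,\qquad s_p'(s_p'-t)=0,\qquad(s_p+s_p')(s_q+s_q')=0,
\]
the last for distinct $p,q$ in the same factor.
For the component $v$ in a heavy factor, consider
\[
\|v\|^2-2\sum_p(s_p-s_p')\langle v,p\rangle+\sum_ps_p(t-s_p')\|p\|^2,
\]
where $p$ runs over the basis of that factor.
At $t=0$ this is $\|v\|^2$.
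At $t=1$, at most one pair $(s_p,s_p')$ is nonzero.
The form equals $\|v-p\|^2$ if that pair is $(1,0)$, equals $\|v\|^2+2\langle v,p\rangle$ if it is $(0,1)$, and equals $\|v\|^2$ otherwise.
It is therefore nonnegative, and imposing that it vanish gives $v=\sum_ps_p(1-s_p')p$ at $t=1$.

Let $Z^+$ be the resulting admissible set, and let $Z$ be its subset with $L_{\omega_0}=t$.
Then $Z$ is finite.
The set $Z^+\setminus Z$ consists of infinitely many rays, since $i_l,j_l$ can vary continuously when $\omega_0=\dots=\omega_4=0$.
On these rays, the component $\bar y$ in $E'\oplus E_H$ is zero.

\medskip\noindent\emph{Step 5: counting dimensions.}
The unassigned elements of $\B$ and the elements $b_p+p$, $b_p'$, and $b_p+b_p'$ form a basis $\B'$ of $E'\oplus E_H$.
Say that two distinct elements of $\B'$ \emph{conflict} if they arise from the same heavy factor.
There are $O(a)$ conflicting pairs.
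By \eqref{eq:occur}, the set $Z$ contains points with $x=0$ for which $\bar y$ is any element of $\B'$, or any sum of two distinct nonconflicting elements.
It also contains points with $x=e_{0j\nu}$ and $\bar y=c_j+b$ for any $b\in\B'\cup\{0\}$, each with a spanning set of vectors $u$.

Let $\Q$ be the space of forms $h=h_0(\bar y)+\sum_{i=1}^{k+1}h_i(Ye_i,\bar y)$, with $h_0$ quadratic and the other $h_i$ bilinear.
The space of blocks $Y$ has dimension $O(\sqrt n)$, and only $O(\Delta)$ coordinates lie outside $(Y,\bar y)$.
Hence $\dim\Q\ge T_n-O(n\Delta)=T_n-O(a)$.

Suppose that $h\in\Q$ vanishes on $Z$ and that $h_0$, written in the basis $\B'$, contains no product of conflicting coordinates.
The points with $x=0$ give $h_0=0$.
Since $Ye_i=u_ix$, the other points give $h_i(e_{0j\nu},c_j+b)=0$ for all $b\in\B'\cup\{0\}$, so $h=0$.
Thus the restriction of $\Q$ to $Z$ has dimension $N\ge T_n-O(a)$, and $\dim\CP(Z)\ge N$.
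The same points show that no nonzero linear function of $(Y,\bar y)$ vanishes on $Z$, so $\dim\spn Z\ge n-O(\Delta)$.

Finally, apply Lemma~\ref{lem:flag} to $\Q$ and the points of $Z$ with $t=1$ and $\bar y\ne0$, where $(\tr\bar y)^2$ is positive.
The $N$ forms obtained are nonnegative on $Z^+$ and vanish on $Z^+\setminus Z$.
Imposing them in turn gives a chain of $N+1$ nonpolyhedral faces.
\end{proof}

If we multiply by a large orthant, each linear equation satisfied by $Z$ costs one dimension per new coordinate.
We therefore remove these equations first.
The five-cycle used for this purpose is the one underlying the Horn form~\cite{HN1963}.

\begin{lemma}\label{lem:span}
Let $Z\subseteq\K$ be finite and admissible, and let $\lambda:=n-\dim\spn Z$.
Then $\K\times\R_+^{\lambda+5}$ has a finite admissible subset that contains $Z\times\{0\}$ and spans $E\times\R^{\lambda+5}$.
\end{lemma}

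\begin{proof}
Choose primitive idempotents $p_1,\dots,p_\lambda$ that form a basis of $E$ modulo $\spn Z$.
Regard the new coordinates $s_1,\dots,s_5,s_1',\dots,s_\lambda'$ as the vertices of a graph, in which $s_1,\dots,s_5$ form a cycle and each $s_i'$ is adjacent to $s_2$ and $s_5$.
This graph has no triangle.
Impose that products of distinct nonadjacent coordinates vanish.
Then impose that the sum of all squares, minus twice the sum of the products along edges, vanishes.
The new component is now a nonnegative multiple of the incidence vector of an edge.
With $e$ the unit of $E$ and $x$ the component in $\K$, impose
\[
(s_1+s_3+s_4)\tr x+\sum_is_i'\langle e-p_i,x\rangle=0.
\]
Then $x=0$ over the edges of the cycle, and $x=\mu p_i$ with $\mu\ge0$ over the two edges at $s_i'$.

Let $q_j$ and $Z_j$ be the forms and sets that define $Z$.
Choose linear functions $l_j$ with $l_j(p_i)=q_j(p_i)$ for all $i$, and consider in turn the forms
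\[
q_j(x)-2s_2l_j(x)+\sum_iq_j(p_i)s_2s_i'.
\]
The $j$th form equals $q_j$ on $\K\times\{0\}$ and vanishes over the edges of the cycle.
It equals $q_j(p_i)(\mu-s_2)^2$ over the two edges at $s_i'$.
If $p_i\in Z_{j-1}$, then $q_j(p_i)\ge0$.
If $p_i\notin Z_{j-1}$, an earlier form has already forced $\mu=s_2$.
Hence all these forms can be imposed.

Since $p_i\notin Z$, the final set is finite.
It consists of $Z\times\{0\}$ and one ray over each edge, generated by a point with $x=p_i$ for the edge $s_2s_i'$ and with $x=0$ for the other edges.
These other edges span $\R^{\lambda+5}$ because the cycle is odd, so the set spans the whole space.
\end{proof}

\begin{theorem}\label{thm:CP}
There is an absolute constant $C$ such that, for every symmetric cone $\K$,
\[
a\le T_n+1-\ell_{\CP(\K)}\le Ca,\qquad a-1\le T_n-2-\lp(\CP(\K))\le Ca.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:orthant}, Corollary~\ref{cor:lower}, and \eqref{eq:two}, it remains to prove $\dpo(\CP(\K))\le O(a)$ for $a\ge1$.
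Write $\K=\K_1\times\R^M_+$, where $\K_1$ has dimension $n_1\le5a$ and no factor of rank one.
Take $Z\subseteq\K_1$ from Proposition~\ref{prop:CP} and put $\lambda:=n_1-\dim\spn Z$.
Then $(\lambda+7)(n_1+\lambda+7)=O(a)$.
If $M<\lambda+7$, then $T_n-T_{n_1}=O(a)$, and a chain in the face $\CP(\K_1)$ suffices.

Otherwise put $n_2:=n_1+\lambda+5$ and $M':=n-n_2\ge2$.
Lemma~\ref{lem:span} gives a finite admissible set $Z'\subseteq\K_1\times\R_+^{\lambda+5}$ with $\dim\spn Z'=n_2$ and $\dim\CP(Z')\ge T_{n_2}-O(a)$.
Taking the off-diagonal block maps the face $\CP(Z'\times\R^{M'}_+)$ onto $(\operatorname{conv}Z')^{M'}$, a pointed polyhedral cone of dimension $n_2M'$.
The preimages of a maximal chain of its faces descend in $n_2M'$ steps to $\CP(Z')\times\CP(\R^{M'}_+)$.
Since $\CP(Z')$ is polyhedral, another $\dim\CP(Z')$ steps lead to $\CP(\R_+^{M'})$.
All these faces are nonpolyhedral, because each has the last one as a face.
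By Lemma~\ref{lem:orthant},
\[
\lp(\CP(\K))\ge n_2M'+\dim\CP(Z')+T_{M'}-2\ge T_n-2-O(a).\qedhere
\]
\end{proof}

\begin{remark}
For $E=\mathcal H^r(\FF)$, discarding a single row and column already loses of the order of $n^{3/2}$ quadratic forms.
A defect of order $n$ thus requires keeping the block $Y$, and this is the purpose of Lemma~\ref{lem:encoding}(i).
\end{remark}

\section{The copositive side}\label{sec:COP}
Let $\K$ be the positive semidefinite cone in $\mathcal H^r(\FF)$ with $\FF\in\{\R,\mathbb C,\mathbb H\}$.
We construct copositive forms $q_1,q_2,\dots$ such that no $q_l$ is bounded on $\K$ by a multiple of the sum of its predecessors.
This will be detected along curves on which $x\in\FF^m$ is of order $\varepsilon$ and $y\in\mathcal H^m(\FF)$ is of order $\varepsilon^2$.
Accordingly, quadratic forms in $y$ have \emph{weight} $4$, and bilinear forms in $(Y,y)$ have weight $3$.

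The construction has four \emph{phases}.
The table gives the weight $\kappa$ of each phase, a number $\sigma$, and a form; $\mathbf 1$ is the all-ones vector.
\begin{center}
\begin{tabular}{cccl}
phase & $\kappa$ & $\sigma$ & form\\\hline
$1$&$4$&$1$&$(\tr y)^2-\tr y^2$\\
$2$&$4$&$0$&$(\tr y)^2$\\
$3$&$3$&$1$&$\re(\mathbf 1^\top x)\tr y-\re(\mathbf 1^\top yx)$\\
$4$&$3$&$0$&$\re(\mathbf 1^\top x)\tr y$
\end{tabular}
\end{center}
Each form is positive at $(x,y)=(b,\,bb^*+\sigma cc^*)$ for $(b,c)$ in a neighborhood of $(e_1,e_2)$ in $\FF^4\times\FF^4$.
In this neighborhood, fix a product grid with five values in each real coordinate, such that no entry of $b$ or $c$ is zero.
A real polynomial of degree at most four that vanishes on the grid is zero.
A \emph{mode} is a grid point together with a phase, and we number the modes $\nu=1,\dots,N_0$.

We use parameters $z=(\omega,\lambda_1,\eta_1,\eta_2,\eta_3,\theta_1,\theta_2)\in\R^7$ and put
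\[
\lambda_{p+1}:=\lambda_p+\tfrac12+\eta_p^2\ \ (p=1,2,3),\qquad
\varepsilon:=\theta_1^2\theta_2^2,\qquad\rho:=(\tr y+\varepsilon^2)^{1/2}.
\]
Let $V$ and $V_\lambda$ be the matrices with columns $(1,j,j^2,j^3)^\top$ for $j=1,\dots,m$ and for $j=\lambda_1,\dots,\lambda_4$, respectively.
Define the linear map
\[
\Lambda(x,y):=\Bigl(Vx,\ VyV^\top,\ \bigl(\textstyle\sum_jj^\alpha y_{jj}\bigr)_{0\le\alpha\le8}\Bigr).
\]
For a mode $\nu$ with data $b,c,\kappa,\sigma$, put $c':=V_\lambda c$, $\Theta:=V(y-xx^*)V^\top$, and
\begin{align*}
\beta_\nu&:=(\omega-\nu)^2+\sum_jy_{jj}\prod_{p=1}^4(\lambda_p-j)^2+\|Vx-\varepsilon V_\lambda b\|^2
+\bigl(\|c'\|^2\tr\Theta-\sigma c'^*\Theta c'\bigr),\\
P_\nu&:=\begin{cases}\beta_\nu+\rho^6&(\kappa=4),\\
\beta_\nu+\rho^4+\rho^2(\theta_1^4+\theta_2^6)&(\kappa=3).\end{cases}
\end{align*}
The four terms of $\beta_\nu$ are nonnegative when $y\succeq xx^*$.
Let $l_\nu$ be the Lagrange polynomials for the nodes $1,\dots,N_0$.
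For a phase $\pi$, put
\[
P^{(\pi)}:=\sum_{\nu\text{ of phase}\,\ge\pi}l_\nu(\omega)^2P_\nu+\sum_{\nu\text{ of phase}\,<\pi}l_\nu(\omega)^2.
\]
This is a polynomial in $w=(z,w')$, evaluated at $w'=\Lambda(x,y)$, and the polynomial does not depend on $m$.
We apply Lemma~\ref{lem:encoding} with the number of variables and the largest degree of these four polynomials, so that $k=O(1)$.
Assume that $m:=r-k-1\ge4$.

Let $\nu$ be a mode and $S=\{j_1<\dots<j_4\}\subseteq\{1,\dots,m\}$.
Write $b_S\in\FF^m$ for the vector with the entries of $b$ in the positions $S$ and zeros elsewhere.
There are eight parameters $z^\circ$ with $\omega=\nu$, $\lambda_p=j_p$ for all $p$, and $\theta=0$.
Fix $R$ larger than all the finitely many numbers $\|u^\iota(z^\circ,0)\|^2$.
The \emph{test matrices} of $(\nu,S)$ are
\begin{equation}\label{eq:test}
X(u^\circ,\,b_S,\,b_Sb_S^*+\sigma c_Sc_S^*),\qquad
u^\circ=\Bigl(u^\iota(z^\circ,0),\ \pm\sqrt{R-\|u^\iota(z^\circ,0)\|^2}\Bigr).
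\end{equation}
They inherit the phase and the weight of $\nu$.

\begin{lemma}\label{lem:forms}
There are phases $\pi_1\le\dots\le\pi_N$ with $N\ge T_n-O(n)$, test matrices $X_i$ of phase $\pi_i$, and forms $h_i$ of the same weight as $X_i$, with the following properties.
\begin{enumerate}[(i)]
\item $h_i(X_i)>0$, and $h_i(X_l)=0$ if $l>i$ and $X_l$ has the weight of $h_i$.
\item If \eqref{eq:test} has phase at least $\pi_i$ and the weight of $h_i$, then $h_i$ is nonnegative at
$X(u^\circ,\,\varepsilon b_S,\,\varepsilon^2b_Sb_S^*+\sigma\mu c_Sc_S^*)$ for all $\varepsilon,\mu\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Q_2$ and $\Q_4$ be the spaces of forms of weights $4$ and $3$, respectively.
The blocks $G$ and $Y$ have dimensions $O(1)$ and $O(\sqrt n)$, so $N:=\dim\Q_2+\dim\Q_4\ge T_n-O(n)$.
Let $\Q_1\subseteq\Q_2$ and $\Q_3\subseteq\Q_4$ consist of the forms that vanish at all test matrices of phases $2$ and $4$, respectively.

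At $X(u,x,y)$, a form in $\Q_2$ equals $B(y,y)$ with $B$ symmetric and bilinear, and a form in $\Q_4$ equals $\sum_iu_iB_i(x,y)$ with $B_i$ bilinear.
For fixed $(\nu,S)$, the vectors $u^\circ$ span $\R^{k+1}$.
By the choice of the grid, a form in $\Q_1$ or $\Q_3$ therefore satisfies $B(b_Sb_S^*,b_Sb_S^*)=0$ or $B_i(b_S,b_Sb_S^*)=0$ for all $b\in\FF^4$ and all $S$.
If it also vanishes at the test matrices of its own phase, then $B(b_Sb_S^*,c_Sc_S^*)=0$ or $B_i(b_S,c_Sc_S^*)=0$ for all $b,c\in\FF^4$ and all $S$.
It is then zero, since a product of two entries of $x$ and $y$ involves at most four indices.

Consequently, the restrictions of the four spaces $\Q_\pi$ to the test matrices of phase $\pi$ have total dimension $N$.
The $\pi$th form in the table lies in $\Q_\pi$ and is positive at these matrices.
Applying Lemma~\ref{lem:flag} in each phase and concatenating the lists gives (i).
For (ii), the value in question is the value at the test matrix multiplied by $\varepsilon^\kappa$ if $\sigma=0$.
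If $\sigma=1$, then $h_i$ lies in $\Q_1$ or $\Q_3$, and the multiplier is $\varepsilon^{\kappa-2}\mu$.
\end{proof}

We next make the $h_i$ copositive.
Define the copositive form
\[
g(X):=g_0(X)+\|\varphi(G)\|^2+(\tr X-Rt)^2+\sum_j\bigl(\Lambda_j(x,y)-L_{w_j'}(G)\bigr)^2,
\]
and the compact set $\Omega:=\{X\in\K\mid t=1,\ g(X)\le1\}$.
For $X\in\Omega$, let $u$ be the first column of $\re G$ and put $(z,w'):=\zeta(u)$.
In this way $z$, $\rho$, $\beta_\nu$, and $P^{(\pi)}=P^{(\pi)}(z,\Lambda(x,y))$ become bounded functions on $\Omega$.

\begin{lemma}\label{lem:quadratic}
There are quadratic forms $\hat P^{(\pi)}$ with $\hat P^{(\pi)}=P^{(\pi)}+O_*(g)$ on $\Omega$.
Moreover, for each $X\in\Omega$ there is an $\iota$ with $(u_1,\dots,u_k)=u^\iota(z,\Lambda(x,y))+O_*(\sqrt g)$.
\end{lemma}

\begin{proof}
By \eqref{eq:corner}, $\re G=uu^\top+O_*(g)$.
Hence $\varphi(u)=O_*(\sqrt g)$, $L_{w_j'}(G)=w_j'+O_*(g)$, and $\Lambda(x,y)-w'=O_*(\sqrt g)$.
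Lemma~\ref{lem:encoding} gives the second claim, as well as
\[
L_f(G)=f(z,w')+O_*(\sqrt g),\qquad\tilde L_f(G)=f(z,w')+O_*(g).
\]
For $P=P^{(\pi)}$, put
\[
\hat P:=\tilde L_P(G)+\sum_jL_{\partial P/\partial w_j'}(G)\bigl(\Lambda_j(x,y)-L_{w_j'}(G)\bigr).
\]
Up to $O_*(g)$, this is the first-order Taylor expansion of $P(z,\Lambda(x,y))$ at $w'$, and the remainder of that expansion is also $O_*(g)$.
\end{proof}

\begin{lemma}\label{lem:estimate}
On $\Omega$, we have $h_i\ge-O_*(P^{(\pi_i)}+g)$ for every $i$.
\end{lemma}

\begin{proof}
Fix $X\in\Omega$.
Since $\sum_\nu l_\nu=1$, some mode $\nu$ has $|l_\nu(\omega)|\ge1/N_0$.
If its phase is less than $\pi_i$, then $P^{(\pi_i)}\ge N_0^{-2}$ and we are done.
Otherwise it suffices to prove $h_i\ge-O_*(P_\nu+g)$.
If $h_i$ has weight $4$ and $\nu$ has weight $3$, this follows from $h_i=O_*(\rho^4)$.
So suppose that the weights agree, and write $\beta:=\beta_\nu$.
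Since $h_i=O_*(\rho^2)$, we may also assume that $\sqrt\beta<c_0\rho$, for a small $c_0>0$ independent of $X$.

Write $y=xx^*+WW^*$ and $A:=(x\ \ W)$.
Let $j_p$ be the element of $\{1,\dots,m\}$ with $|\lambda_p-j_p|<\frac14$, if there is one.
These indices are distinct and increasing, because the gaps between the $\lambda_p$ are at least $\frac12$.
Let $B$ be the matrix whose $p$th row $B_p$ is the $j_p$th row of $A$, or zero if $j_p$ does not exist.
The second term of $\beta$ shows that all other rows of $A$ are $O_*(\sqrt\beta)$ and that
\begin{equation}\label{eq:rows}
|\lambda_p-j_p|\,\|B_p\|=O_*(\sqrt\beta).
\end{equation}
Hence $VA=V_\lambda B+O_*(\sqrt\beta)$.

The last term of $\beta$ equals $\|c'\|^2\|VW-c'\gamma\|^2$, where $\gamma:=\sigma c'^*VW/\|c'\|^2$.
As $V_\lambda^{-1}$ is bounded on $\Omega$, the last two terms of $\beta$ give
\[
B=(\varepsilon b\ \ c\gamma)+O_*(\sqrt\beta).
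\]
In particular, $\rho=O_*(\varepsilon+\|\gamma\|+\sqrt\beta)$.
No entry of $b$ or $c$ is zero, so for small $c_0$ we obtain $\rho=O_*(\|B_p\|)$ for each $p$.
Thus all $j_p$ exist, and \eqref{eq:rows} gives
\begin{equation}\label{eq:labels}
\rho\tau=O_*(\sqrt\beta),\qquad\text{where }\tau:=\max_p|\lambda_p-j_p|.
\end{equation}
Put $S:=\{j_1,\dots,j_4\}$, $x^\circ:=\varepsilon b_S$, and $y^\circ:=\varepsilon^2b_Sb_S^*+\|\gamma\|^2c_Sc_S^*$.
Since $A=(\varepsilon b_S\ \ c_S\gamma)+O_*(\sqrt\beta)$,
\[
x=x^\circ+O_*(\sqrt\beta),\qquad y=y^\circ+O_*(\rho\sqrt\beta).
\]
If the weight is $4$, Lemma~\ref{lem:forms}(ii) now yields $h_i\ge-O_*(\rho^3\sqrt\beta)\ge-O_*(\beta+\rho^6)$, as required.

Suppose that the weight is $3$.
We have $\eta_p^2=j_{p+1}-j_p-\frac12+O_*(\tau)$, and $j_{p+1}-j_p-\frac12$ is positive.
Hence $z$ is within $O_*(\sqrt\beta+\tau+\|\theta\|)$ of one of the parameters $z^\circ$ of $(\nu,S)$.
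Also $\Lambda(x,y)=O_*(\rho)$ and $\|u\|^2=R+O_*(\sqrt g+\rho^2)$.
The last entry of $u^\circ$ in \eqref{eq:test} is nonzero, so Lemma~\ref{lem:quadratic} shows that one of these vectors satisfies
\[
u=u^\circ+O_*(\sqrt g+\sqrt\beta+\tau+\|\theta\|+\rho).
\]
By \eqref{eq:corner}, \eqref{eq:labels}, and $\varepsilon\le\rho$, it follows that
\[
Y=x^\circ(u^\circ)^\top+O_*(\sqrt g+\sqrt\beta+\varepsilon\|\theta\|+\rho^2).
\]
Lemma~\ref{lem:forms}(ii) therefore gives
\[
h_i\ge-O_*\bigl(\rho^2(\sqrt g+\sqrt\beta+\varepsilon\|\theta\|+\rho^2)\bigr)
\ge-O_*(g+\beta+\rho^4+\rho^2\varepsilon\|\theta\|).
\]
Finally, $\varepsilon|\theta_2|\le\theta_1^4+\theta_2^6$ and $\varepsilon|\theta_1|\le(\theta_1^4+\theta_2^6)^{13/12}$.
As $\theta$ is bounded, we obtain $h_i\ge-O_*(P_\nu+g)$.
\end{proof}

\begin{proposition}\label{prop:COP}
The positive semidefinite cone $\K$ in $\mathcal H^r(\FF)$, with $\FF\in\{\R,\mathbb C,\mathbb H\}$, satisfies $\lp(\COP(\K))\ge T_n-O(n)$.
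\end{proposition}

\begin{proof}
If $r<k+5$, then $n=O(1)$ and there is nothing to prove.
Otherwise put
\[
q_i:=h_i+M\hat P^{(\pi_i)}+M'g\qquad(i=1,\dots,N).
\]
By Lemmas~\ref{lem:quadratic} and~\ref{lem:estimate}, we can choose first $M$ and then $M'$ so large that all $q_i$ are nonnegative on $\Omega$.
Every $X\in\K$ that is not a positive multiple of a point of $\Omega$ has $g(X)\ge t^2$, and hence $(\tr X)^2\le2(1+R^2)g(X)$.
After increasing $M'$, the forms $q_i$ are thus copositive.
For $l=0,\dots,N$, the set
\[
\F_l:=\{q\in\COP(\K)\mid q\le\alpha(g+q_1+\dots+q_l)\text{ on $\K$ for some $\alpha>0$}\}
\]
is a face of $\COP(\K)$.
These faces increase with $l$, and $q_l\in\F_l$.

We show that $q_l\notin\F_{l-1}$.
Let $\nu,S,z^\circ,\iota$, and the sign in \eqref{eq:test} be those of $X_l$, and let $\kappa$ be its weight.
For small $s>0$, obtain $z$ from $z^\circ$ by setting $\theta=(s^3,s^2)$, so that $\varepsilon=s^{10}$ and $\theta_1^4+\theta_2^6=2s^{12}=o(\varepsilon)$.
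Put
\[
x:=\varepsilon b_S,\qquad y:=\varepsilon^2(b_Sb_S^*+\sigma c_Sc_S^*),\qquad(u_1,\dots,u_k):=u^\iota(z,\Lambda(x,y)).
\]
Choose $u_{k+1}$ with the given sign so that $X(s):=X(u,x,y)$ has trace $R$.
Then $X(s)\in\K$, and $g=\beta_\nu=0$ at this point.

Let $i\le l$.
Since $\omega=\nu$ and $\pi_i\le\pi_l$, we have $\hat P^{(\pi_i)}=P_\nu=o(\varepsilon^\kappa)$ at $X(s)$ as $s\to0$.
If $h_i$ has weight $\kappa$, then $h_i(X(s))=\varepsilon^\kappa(h_i(X_l)+o(1))$.
Otherwise $\kappa=3$ and $h_i(X(s))=O_*(\varepsilon^4)$.
By Lemma~\ref{lem:forms}(i), the quotient $q_i(X(s))/\varepsilon^\kappa$ tends to zero for $i<l$ and to a positive number for $i=l$.
Hence $q_l\notin\F_{l-1}$.

It remains to show that no $\F_l$ is polyhedral.
Take two independent linear functions among those squared in $g$.
Every copositive quadratic form in these two functions lies in $\F_0$.
These forms make up the copositive cone over a two-dimensional convex cone, which is isomorphic to $\COP(\R^2_+)$ or to $\mathcal S^2_+$.
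Thus each $\F_l$ has a nonpolyhedral linear section, and $\lp(\COP(\K))\ge N+1$.
\end{proof}

\begin{theorem}\label{thm:COP}
There is an absolute constant $C$ such that, for every irreducible symmetric cone $\K$,
\[
a\le T_n+1-\ell_{\COP(\K)}\le Ca,\qquad a-1\le T_n-2-\lp(\COP(\K))\le Ca.
\]
\end{theorem}

\begin{proof}
The case $E=\R$ is clear.
In the other cases, by Corollary~\ref{cor:lower} and \eqref{eq:two}, it suffices to prove $\dpo(\COP(\K))\le O(a)$.
For spin factors and $\mathcal H^3(\mathbb O)$, this holds because $T_n=O(a)$.
For the remaining algebras, it follows from Proposition~\ref{prop:COP} and $n\le5a$.
\end{proof}

\begin{remark}
Forms of weight $3$ are odd in $x$, so the scale $\varepsilon$ has to be nonnegative.
The proof also needs a nonnegative polynomial that dominates $\varepsilon\|\theta\|$ near the origin and is $o(\varepsilon)$ along some curve.
No such polynomial exists for $\varepsilon=\theta^2$ with a single variable $\theta$.
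This explains the choice of $\theta_1^2\theta_2^2$ and $\theta_1^4+\theta_2^6$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
We have shown that the dimension $a$ of the automorphism group of the Jordan algebra determines, up to an absolute factor, how far the longest chain of faces falls short of $T_n+1$.
This holds for the completely positive cone over every symmetric cone and for the copositive cone over every irreducible one, and \eqref{eq:main} gives the corresponding statement for the distance to polyhedrality.
Over positive semidefinite cones, the bounds on the Carath\'eodory number and on facial reduction that are based on these lengths therefore improve the dimension count by only $\Theta(n)$.

For the copositive cone over a reducible symmetric cone, we have proved only $\delta(\COP(\K))\ge a$, and we do not know whether $\delta(\COP(\K))=O(a)$ always holds.
It also remains to determine the leading constants of the defects for positive semidefinite cones.

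\end{document}
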